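# A sharp threshold for recovering a spatial point pattern from its periodogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** The periodogram of a spatial point process is usually regarded as a second-order summary. We show that its exact, untapered values at the Fourier frequencies in a fixed compact region $D$ can determine the whole observed pattern. Consider a stationary ergodic process on $\mathbb R^d$, $d\ge2$, with intensity $\lambda$ and with densities on bounded windows, observed on growing rectangles. If $|D|>2d(2\pi)^d\lambda$, then with probability tending to one these values determine every point, up to a cyclic shift and a reflection of the pattern. Under the reverse strict inequality, every reconstruction rule fails with probability tending to one. The same threshold decides whether the ordinates asymptotically have a joint density, as the Whittle likelihood supposes. The main step is a uniqueness theorem for the phase problem: $dN+O(N^{1-1/d})$ low-frequency intensities determine almost every configuration of $N$ points on a torus of dimension $d\ge2$, and the constant $d$ is optimal. Consequently, above the threshold, the periodogram asymptotically retains all the Fisher information of a regular, mixing, reflection-invariant model. We also prove a nonparametric sufficiency theorem for the uncentered periodogram on a slightly finer grid.

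*Keywords and phrases:* asymptotic sufficiency, Fisher information, periodogram, phase retrieval, stationary point processes, Whittle likelihood.

## 1 Introduction

Spectral analysis of spatial point patterns goes back to Bartlett (1964), and its large sample theory has been developed recently. Rajala et al. (2023) calculated moments of the periodogram. Yang and Guan (2024) proved that any fixed number of suitably separated ordinates are asymptotically independent and exponential. Björklund (2026) obtained Fourier central limit theorems at almost every frequency under an entropy condition. In these results, the limiting ordinates depend on the process only through its spectral density.

Frequency domain inference uses many more ordinates. Yang and Guan (2024, Section 7.1) evaluate their Whittle likelihood at all Fourier frequencies in a prespecified compact region $D$, so the number of ordinates is proportional to the number of points. They discuss how much information different regions carry, and they leave the theory of this discretization open. This raises a basic question: what is lost when a point pattern is replaced by these ordinates?

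For Gaussian time series, the Whittle approximation is supported by contiguity (Choudhuri et al., 2004) and by asymptotic equivalence (Golubev et al., 2010). A point process, however, is not determined by its second-order structure (Baddeley and Silverman, 1984). Discarding all phases and all frequencies outside $D$ would therefore seem to cost a great deal.

In this article, we show that for $d\ge2$ the untapered periodogram loses only a cyclic shift and a reflection once $|D|>2d(2\pi)^d\lambda$, and that this constant is sharp. The process need only be stationary, satisfy a law of large numbers for counts, and have densities on bounded windows.

The underlying deterministic problem is the phase problem of crystallography for point atoms. It has long been argued, by comparing numbers of equations and unknowns, that diffraction intensities overdetermine the atomic positions (Hauptman, 1986). Counting does not prove uniqueness, and exceptional configurations are not determined even by all their intensities (Rosenblatt and Seymour, 1982).

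The rigorous results known to us are of two kinds. The first works with the $N(N-1)$ differences between the points (Ranieri et al., 2013), whose recovery by Prony's method takes order $N^2$ intensities (Beinert and Plonka, 2017). This is too many for a fixed region $D$. The second obtains a linear count by making the measurements or the basis generic (Amir et al., 2023; Edidin and Suresh, 2023), and does not apply to a prescribed Fourier grid. Bendory and Edidin (2020) formulate related conjectures for sparse discrete signals. We are not aware of an earlier proof that $O(N)$ low-frequency grid intensities suffice for almost every configuration.

Our proof has three steps.

1. We complexify the positions and send one point to infinity. It then acts as a holographic reference and linearizes the problem. This shows that the intensity map is an immersion outside a set of codimension two. The linear problem is handled by a toric degeneration, as in Draisma (2008) and Laface et al. (2022).
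2. We construct one open set of uniquely determined configurations by splitting points off a heavy atom, one at a time. This uses nonnegative polynomials in the manner familiar from the recovery of positive measures (de Castro and Gamboa, 2012).
3. Compactness and the codimension bound carry uniqueness from that open set to almost every configuration. A related use of codimension two appears in rigidity theory (Gortler et al., 2010).

Section 2 fixes the notation. Section 3 states the recovery theorems, and Section 4 gives their consequences for sufficiency. Section 5 treats Thomas and log-Gaussian Cox processes. It includes a model in which the periodogram retains all the information, although no weighted sum of its ordinates does. Section 6 describes the limits of the results. Proofs are in the Appendices.

## 2 The periodogram on a frequency grid

### 2.1 Preliminaries

Throughout, $d\ge2$ and $\mathbb T=\mathbb R^d/2\pi\mathbb Z^d$. We write $|\cdot|$ for volume or cardinality, $\|\cdot\|$ for the Euclidean norm, and $k\cdot x=\sum_i k_ix_i$.

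Fix weights $0<c_1\le\dots\le c_N$. Point patterns correspond to $c_j=1$, and general weights cover crystals of known composition. For $x\in\mathbb T^N$ and $k\in\mathbb Z^d$, let

$$
\mu_x=\sum_{j=1}^Nc_j\delta_{x_j},\qquad \rho_k(x)=\sum_{j=1}^Nc_je^{ik\cdot x_j},\qquad F_k(x)=|\rho_k(x)|^2 .
$$

Two measures on a torus are *equivalent* if one is the image of the other under a map $y\mapsto\pm y+t$. Equivalent measures have the same intensities $F_k$.

Let $K\subset\mathbb Z^d\setminus\{0\}$ be finite with $K=-K$, and put $m=|K|/2$. Since $F_k=F_{-k}$, we regard $F=(F_k)_{k\in K}$ as a map into $\mathbb R^m$. Let $b=b(K)$ be the largest number of elements of $K$ on a hyperplane through the origin. We call $\mu_x$ *determined* if $F(x')=F(x)$, $x'\in\mathbb T^N$, implies that $\mu_{x'}$ is equivalent to $\mu_x$.

### 2.2 The discretized periodogram

Let $X$ be a simple stationary point process on $\mathbb R^d$ with counting measure $N_X$, observed in $D_n=\prod_{i=1}^d[-A_i/2,A_i/2]$. Given grid periods $\Omega_i\ge A_i$ and a region $D\subset\mathbb R^d$, let

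$$
\omega_k=(2\pi k_i/\Omega_i)_{i\le d},\qquad K_n=\{k\in\mathbb Z^d\setminus\{0\}:\omega_k\in D\},\qquad m_n=|K_n|/2 .
$$

Our statistic is the vector $\mathbf I_n\in\mathbb R^{m_n}$ of ordinates

$$
I_n(\omega_k)=(2\pi)^{-d}|D_n|^{-1}\Big|\sum_{x\in X\cap D_n}e^{-i\omega_k\cdot x}\Big|^2,\qquad k\in K_n, \tag{2.1}
$$

with one ordinate for each pair $\pm k$. The number of points is not supplied separately.

The choice $\Omega_i=A_i$ gives the *Fourier grid*. On it the mean correction vanishes, and (2.1) is exactly the untapered periodogram of Yang and Guan (2024). On other grids, (2.1) is its uncentered version. Equivalence of patterns refers to the torus $\prod_i\mathbb R/\Omega_i\mathbb Z$.

## 3 Recovery of the point pattern

### 3.1 A uniqueness theorem for the phase problem

A configuration has $d(N-1)$ degrees of freedom modulo translation. The first theorem shows that slightly more intensities than this are enough.

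**Theorem 3.1 (Almost everywhere uniqueness).** *Let $d\ge2$ and $N\ge2$.*

*(i) Suppose that $K$ contains a translate of $\{0,\dots,6\}^d$ and that*

$$
m\ \ge\ dN+2b+\binom{d+4}{4}. \tag{3.1}
$$

*Then $\mu_x$ is determined for almost every $x\in\mathbb T^N$.*

*(ii) Suppose that $m<d(N-1)$. Then, for every measurable rule $\Psi$, the set of $x$ for which $\Psi(F(x))$ is equivalent to $\mu_x$ has measure zero.*

*(iii) Suppose that $m\le d(N-1-b)$. Then $F$ maps absolutely continuous laws on $\mathbb T^N$ to absolutely continuous laws on $\mathbb R^m$.*

*Proof.* See Appendix A. ∎

If $K$ consists of the nonzero lattice points in a centered ball or cube, then $b=O(m^{1-1/d})$. Thus $dN+O(N^{1-1/d})$ intensities suffice, and fewer than $dN-d$ do not.

### 3.2 The threshold for stationary point processes

We use two assumptions. The first describes the design.

**Assumption 3.1.** As $n\to\infty$, we have $A_i\to\infty$, $A_i/A_j=O(1)$ and $\Omega_i/A_i\to s\in[1,\infty)$ for all $i,j$. The region $D$ is fixed and compact, with $D=-D$, $|D|>0$ and $|\partial D|=0$.

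The second describes the process.

**Assumption 3.2.** (i) For each $n$, the law of $X\cap D_n$ is absolutely continuous with respect to that of a unit-rate Poisson process. (ii) $N_X(D_n)/|D_n|\to\lambda\in(0,\infty)$ in probability.

Part (i) holds whenever intensity functions of all orders exist, because each Janossy measure is dominated by the corresponding factorial moment measure. For a process of intensity $\lambda$, part (ii) holds under ergodicity, and also when the reduced second-order cumulant $\gamma_{2,\mathrm{red}}$ is integrable. Define

$$
\lambda_c=\frac{s^d|D|}{2d(2\pi)^d}.
$$

**Theorem 3.2 (Sharp threshold).** *Let $d\ge2$, and suppose that Assumptions 3.1 and 3.2 hold.*

*(i) There are measurable rules $\Psi_n$, depending only on the design, such that if $\lambda<\lambda_c$, then*

$$
P\{\Psi_n(\mathbf I_n)\text{ is equivalent to }X\cap D_n\}\to1 . \tag{3.2}
$$

*In this case there are also Lebesgue null sets $Z_n\subset\mathbb R^{m_n}$ with $P(\mathbf I_n\in Z_n)\to1$.*

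*(ii) If $\lambda>\lambda_c$, the probability in (3.2) tends to zero for every sequence of measurable rules. In this case the singular part of the law of $\mathbf I_n$ has mass tending to zero.*

*Proof.* See Appendix B.1. ∎

**Remark 3.1.** When $\lambda<\lambda_c$, the total variation distance between the law of $\mathbf I_n$ and any product of exponential laws tends to one, even for a Poisson process. This does not conflict with the validity of the Whittle estimator, which relies only on weighted sums of ordinates.

**Remark 3.2.** The threshold lies in the range used in practice. On the Fourier grid, the planar regions $D_{2\pi}$ and $D_{5\pi}$ of Yang and Guan (2024, Section 7.3) give $\lambda_c\approx1.00$ and $\lambda_c\approx6.25$. The intensity in that simulation is about $1.65$.

## 4 Asymptotic sufficiency of the periodogram

### 4.1 A nonparametric result

When $s>1$, the cyclic ambiguity can be removed. The periodogram can then replace the pattern over a large nonparametric class.

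Fix $0<\lambda_0\le\lambda_1<\lambda_c$ and $C_0<\infty$. Let $\mathcal P$ be the class of stationary laws that

- satisfy Assumption 3.2(i) and are invariant under $x\mapsto-x$;
- have intensity in $[\lambda_0,\lambda_1]$;
- satisfy $\operatorname{var}N_X(B)\le C_0|B|$ for all rectangles $B$.

**Theorem 4.1 (Nonparametric sufficiency).** *Let $d\ge2$, and suppose that Assumption 3.1 holds with $s>1$. For every $\gamma\in(0,1)$ there is a pattern $X_n^*$, constructed from $\mathbf I_n$ and independent random numbers without knowledge of the law of $X$, such that*

$$
\sup_{P\in\mathcal P}\ d_{\mathrm{TV}}\big(\mathcal L_P(X_n^*),\ \mathcal L_P(X\cap\gamma D_n)\big)\to0 .
$$

*Proof.* See Appendix B.2. ∎

Thus, for bounded losses, any procedure based on the complete pattern in $\gamma D_n$ can be matched asymptotically by one based on the periodogram. Both $s$ and $\gamma$ may be arbitrarily close to one.

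### 4.2 Fisher information on the Fourier grid

We now return to the Fourier grid and consider a parametric family $\{P_\theta\}$ near an interior point $\theta_0$. Let $\alpha_{p,p}(r)$ be the supremum of $|P(G_1\cap G_2)-P(G_1)P(G_2)|$. Here $G_i$ is an event determined by $X\cap E_i$, and $E_1,E_2$ range over bounded Borel sets of volume at most $p$ at distance at least $r$.

**Assumption 4.1.**

(i) Each $P_\theta$ is stationary and invariant under $x\mapsto-x$.

(ii) For every rectangle $B$, the law of $X\cap B$ is differentiable in quadratic mean at $\theta_0$, with score $S(B)$. With $S_n=|D_n|^{-1/2}S(D_n)$, the variables $\|S_n\|^2$ are uniformly integrable under $P_{\theta_0}$.

(iii) Under $P_{\theta_0}$, there are $C,\varepsilon>0$ such that $\alpha_{p,p}(r)\le C\max(p,1)r^{-d-\varepsilon}$ for all $p>0$ and $r\ge1$.

Part (iii) is the weaker of the two mixing rates in Yang and Guan (2024), imposed here on Borel rather than convex sets.

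Differentiability in quadratic mean passes to any statistic, and the score of the statistic is the conditional expectation of the original score (Le Cam and Yang, 1988). Hence the normalized score of the periodogram is $\widetilde S_n=\mathbb E[S_n\mid\mathbf I_n]$.

**Theorem 4.2 (No loss of Fisher information).** *Let $d\ge2$ and $\Omega_i=A_i$. Suppose that Assumptions 3.1 and 4.1 hold, and that $P_{\theta_0}$ satisfies Assumption 3.2 with $\lambda<\lambda_c$. Then*

$$
\mathbb E\|S_n-\widetilde S_n\|^2\to0,
$$

*and $\operatorname{var}(S_n)$ and $\operatorname{var}(\widetilde S_n)$ converge to the same matrix $\mathcal I$. If the experiment of observing $X\cap D_n$ is locally asymptotically normal at $\theta_0$ with central sequence $S_n$, then so is that of observing $\mathbf I_n$, with central sequence $\widetilde S_n$ and the same information.*

*Proof.* See Appendix B.3. ∎

## 5 Examples of spatial point process models

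We verify Assumption 4.1 for two standard models. Both are reflection-invariant, have intensity functions of all orders, and are ergodic by the mixing bounds below. They therefore satisfy Assumption 3.2.

A Poisson process with intensity $\phi^2$, where $\phi\ge0$ and $\phi\in L^2$, has root Janossy density $e^{-\|\phi\|_2^2/2}\prod_j\phi(x_j)$. As a map between $L^2$ spaces, this is continuously differentiable in $\phi$ with bounded derivative. So $L^2$-differentiability of the root intensity gives differentiability in quadratic mean. This remains true for a random intensity driven by a variable whose law does not depend on $\theta$.

### 5.1 Example I: Thomas processes

Let parents have intensity $\kappa$. Each has a Poisson($\alpha$) number $J$ of offspring, displaced by independent $N(0,\sigma^2I_d)$ vectors.

The clusters meeting a rectangle $B$ form a Poisson process with differentiable root intensity. Its score $\Delta(B)$ is a compensated sum of a polynomial $\psi$ in $J$ and the sum of squared displacements. The integral of $\|\psi\|^q$ against the intensity of these clusters is at most $\kappa|B|\,\mathbb E[J\|\psi\|^q]$. Hence $\mathbb E\|\Delta(D_n)\|^4=O(|D_n|^2)$. Since $S(B)=\mathbb E[\Delta(B)\mid X\cap B]$, Assumption 4.1(ii) follows.

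Deleting the clusters that meet both $E_1$ and $E_2$ makes the two restrictions independent. Such a cluster exists with probability at most $p\int_{\|x\|\ge r}\gamma_{2,\mathrm{red}}(x)dx$, which has Gaussian decay. This gives Assumption 4.1(iii).

The Whittle estimating function is a constant plus a weighted sum of ordinates. The next result shows that such sums need not capture the information in Theorem 4.2.

**Theorem 5.1.** *Let $d\ge2$ and $\Omega_i=A_i$, and suppose that Assumption 3.1 holds. Consider the Thomas model with $\alpha,\sigma$ known and $\kappa$ unknown. For all sufficiently small $\kappa$, we have $\operatorname{corr}(\widetilde S_n,S_n)\to1$, whereas*

$$
\limsup_{n\to\infty}\ \sup_U\ \operatorname{corr}(U,S_n)^2<1 .
$$

*The supremum is over nonconstant sums $U=\sum_{k\in K_n}w_kI_n(\omega_k)$ with deterministic real weights.*

*Proof.* See Appendix B.4. ∎

### 5.2 Example II: Log-Gaussian Cox processes

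Let $\log\Lambda_\theta=\xi_\theta+a_\theta*W$, where $W$ is Gaussian white noise. Suppose that $\theta\mapsto(\xi_\theta,a_\theta)\in\mathbb R\times L^2(\mathbb R^d)$ is differentiable at $\theta_0$, and that $\|a_{\theta_0}1_{\{\|x\|>r\}}\|_2=O(r^{-d-\varepsilon})$.

With $\psi=\nabla_\theta\log\Lambda_\theta$, the pair $(W,X\cap B)$ has score $\sum_{x\in X\cap B}\psi(x)-\int_B\psi\Lambda$. Its $i$th coordinate has fourth moment

$$
3\,\mathbb E\Big(\int_B\psi_i^2\Lambda\Big)^2+\mathbb E\int_B\psi_i^4\Lambda=O(|B|^2),\qquad |B|\ge1 .
$$

This gives Assumption 4.1(ii).

Truncating $a_{\theta_0}$ at radius $r/3$ makes the patterns in $E_1$ and $E_2$ independent. Under the natural coupling it changes them with probability at most $Cp\|a_{\theta_0}1_{\{\|x\|>r/3\}}\|_2$. This gives Assumption 4.1(iii).

## 6 Concluding remarks and possible extensions

Under the conditions above, the periodogram is a second-order summary only when it is used through a few ordinates or through weighted sums. Once there are more than $d$ ordinates per point, their joint values encode the pattern.

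The results have four limits.

- They concern exact ordinates. We prove no bound on sensitivity to noise or rounding, and we give no fast reconstruction algorithm.
- Smooth tapers are not covered.
- The condition $d\ge2$ is essential to the proof, because collisions between points have codimension one on the line.
- For $\lambda>\lambda_c$ we show that exact recovery is impossible, but we do not determine how much Fisher information is lost.

## References

Amir, T., Gortler, S. J., Avni, I., Ravina, R. and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *Adv. Neural Inf. Process. Syst.* 36.

Baddeley, A. J. and Silverman, B. W. (1984). A cautionary example on the use of second-order methods for analyzing point patterns. *Biometrics* 40, 1089–1093.

Bartlett, M. S. (1964). The spectral analysis of two-dimensional point processes. *Biometrika* 51, 299–311.

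Beinert, R. and Plonka, G. (2017). Sparse phase retrieval of one-dimensional signals by Prony's method. *Front. Appl. Math. Stat.* 3, 5.

Bendory, T. and Edidin, D. (2020). Toward a mathematical theory of the crystallographic phase retrieval problem. *SIAM J. Math. Data Sci.* 2, 809–839.

Björklund, M. (2026). Completely positive entropy and Fourier central limit theorems for stationary random measures. arXiv:2608.22342.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry.* Springer.

Choudhuri, N., Ghosal, S. and Roy, A. (2004). Contiguity of the Whittle measure for a Gaussian time series. *Biometrika* 91, 211–218.

de Castro, Y. and Gamboa, F. (2012). Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.* 395, 336–354.

Draisma, J. (2008). A tropical approach to secant dimensions. *J. Pure Appl. Algebra* 212, 349–363.

Edidin, D. and Suresh, A. (2023). The generic crystallographic phase retrieval problem. Preprint.

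Golubev, G. K., Nussbaum, M. and Zhou, H. H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.* 38, 181–214.

Gortler, S. J., Healy, A. D. and Thurston, D. P. (2010). Characterizing generic global rigidity. *Amer. J. Math.* 132, 897–939.

Laface, A., Massarenti, A. and Rischter, R. (2022). On secant defectiveness and identifiability of Segre–Veronese varieties. *Rev. Mat. Iberoam.* 38.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16, 483–520.

Rajala, T. A., Olhede, S. C., Grainger, J. P. and Murrell, D. J. (2023). What is the Fourier transform of a spatial point process? *IEEE Trans. Inform. Theory* 69, 5219–5252.

Ranieri, J., Chebira, A., Lu, Y. M. and Vetterli, M. (2013). Phase retrieval for sparse signals: uniqueness conditions. arXiv:1308.3058.

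Rosenblatt, J. and Seymour, P. D. (1982). The structure of homometric sets. *SIAM J. Algebraic Discrete Methods* 3, 343–350.

Yang, J. and Guan, Y. (2024). Fourier analysis of spatial point processes. arXiv:2401.06403.

## Appendix A. Proof of Theorem 3.1

Through sines and cosines, $\mathbb T^N$ is a compact real algebraic manifold and $F$ is a polynomial map. We use the following standard facts (Bochnak et al., 1998).

- A semialgebraic set is a finite union of manifolds.
- Images and preimages of semialgebraic sets under semialgebraic maps are semialgebraic, and such maps have semialgebraic sections over their images.
- A semialgebraic map does not increase dimension, and it preserves dimension if its fibers are discrete.

Let $\mathbb G=(\mathbb C\setminus\{0\})^d$ and write $z^k=\prod_i z_i^{k_i}$ for $z\in\mathbb G$. The substitution $z_j=e^{ix_j}$ extends $\rho_k$ and $F_k=\rho_k\rho_{-k}$ to Laurent polynomials on $\mathbb G^N$. A property is *generic* if it holds outside the zero set of a nonzero Laurent polynomial. Such a zero set meets the compact torus in a closed null set. In particular, a matrix of Laurent polynomials with full rank at one complex point has full rank almost everywhere on the compact torus.

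For $w\in\mathbb R^d\setminus\{0\}$, let $K_w=\{k\in K:k\cdot w>0\}$. Under (3.1),

$$
|K_w|\ge m-b/2\ge dN+b+\binom{d+4}{4}. \tag{A.1}
$$

### A.1 The linear problem

For $L\subset K$ and $z\in\mathbb G^r$, define $T_z:(\mathbb C^d)^r\to\mathbb C^L$ by

$$
(T_zu)_k=\sum_{j=1}^r(k\cdot u_j)z_j^k .
$$

**Lemma A.1.**

*(a) Let $E$ be a subspace of $\mathbb C^L$, and suppose that $|L|\ge\dim E+dr+b$. For generic $z$, the map $T_z$ is injective and its range meets $E$ only at $0$.*

*(b) If $r\ge|L|/d+b$, then $T_z$ is surjective for generic $z$.*

*Proof.* In each case it suffices to find one such $z$. Choose $a\in\mathbb Z^d$ so that the numbers $a\cdot k$, $k\in L$, are distinct. Let $H_t=\operatorname{diag}(t^{a\cdot k})$.

By elimination, any subspace $E$ has a basis whose leading indices, in the order given by $a\cdot k$, are distinct. Let $L_0$ be the set of these indices. Then $|L_0|=\dim E$, and $H_tE$ converges to the coordinate subspace $\mathbb C^{L_0}$ as $t\to\infty$.

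Suppose that $T_z$, restricted to the rows $L\setminus L_0$, is injective (respectively, surjective). Then so is the sum map $\mathbb C^{L_0}\times(\mathbb C^d)^r\to\mathbb C^L$, $(e,u)\mapsto e+T_zu$. Both properties are open, so they persist with $H_tE$ in place of $\mathbb C^{L_0}$ for large $t$. Now $H_t^{-1}T_z=T_{z'}$, where $z'_{j,i}=t^{-a_i}z_{j,i}$. Hence they hold for $E$ and $z'$.

This reduces (a) to the case $E=0$. For that case, and for (b), we apply the same reduction repeatedly. Fix one point at $(1,\dots,1)$ and let $E=\{(k\cdot u)_{k\in L}:u\in\mathbb C^d\}$ be the span of its columns. Each step removes one point and $\dim E$ rows.

While more than $b$ rows remain, they span $\mathbb R^d$, so $\dim E=d$. Under the hypothesis of (a), this holds until all points are removed, which proves (a). While any row remains, $\dim E\ge1$. So all rows are removed within $|L|/d+b$ steps, which proves (b). ∎

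### A.2 The critical set has codimension at least two

In logarithmic coordinates, the differential of $F$ at $z\in\mathbb G^N$ is

$$
(\mathcal J_zu)_k=\rho_{-k}\sum_{j}c_j(k\cdot u_j)z_j^k-\rho_k\sum_jc_j(k\cdot u_j)z_j^{-k}.
$$

It vanishes when $u_1=\dots=u_N$, so its rank is at most $d(N-1)$. On the compact torus, its rank equals that of the real differential.

Fix an index $l$ and all $z_j$ with $j\ne l$. Let $z_l$ run through a sequence whose vector of logarithmic moduli tends to infinity with limiting direction $w$. For $k\in K_w$, we have $|z_l^k|\to\infty$, so $\rho_k/(c_lz_l^k)\to1$ while $\rho_{-k}$ stays bounded. Therefore, on the subspace $u_l=0$,

$$
-\frac{(\mathcal J_zu)_k}{c_lz_l^k}\longrightarrow\sum_{j\ne l}c_j(k\cdot u_j)z_j^{-k},\qquad k\in K_w. \tag{A.2}
$$

**Lemma A.2.** *Under (3.1), the set of $x\in\mathbb T^N$ at which the differential of $F$ has rank less than $d(N-1)$ has codimension at least two.*

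*Proof.* Let $\Sigma_{\mathbb C}\subset\mathbb G^N$ be the algebraic set where $\operatorname{rank}\mathcal J_z<d(N-1)$. Suppose that it has a component of codimension at most one. Then it contains the zero set of a Laurent polynomial $g$ with at least two terms. Choose $l$ such that two of these terms have different exponents in $z_l$.

Fix $(z_j)_{j\ne l}$ generically, so that two things hold. First, $g$ still has at least two terms as a Laurent polynomial in $z_l$. Second, the limit map in (A.2) is injective for every $w\ne0$. The second requirement can be met by Lemma A.1(a) and (A.1), because there are only finitely many different sets $K_w$.

The zeros of $g$ in the variable $z_l$ form a nonempty affine variety of dimension $d-1\ge1$. This variety is closed in $\mathbb G$ and is not compact. It therefore contains a sequence whose logarithmic moduli tend to infinity with a limiting direction $w$. By (A.2), $\mathcal J_z$ has rank $d(N-1)$ far along this sequence. This is a contradiction.

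So $\Sigma_{\mathbb C}$ has complex dimension at most $dN-2$. The compact torus is totally real in $\mathbb G^N$, so its intersection with $\Sigma_{\mathbb C}$ has real dimension at most $dN-2$. ∎

### A.3 An open set of determined configurations

For a compactly supported signed measure $\tau$ on $\mathbb R^d$, let $\|\tau\|_{(q)}$ be the largest absolute value of its moments $\int y^\beta d\tau$ of total degree at most $q$. The next lemma uses positivity to control all higher moments by finitely many.

**Lemma A.3.** *Let $\nu,\nu'$ be finite positive measures supported in $\{\|y\|\le\eta\}$, where $\eta\le1$. Suppose that $\nu$ is supported on at most $\ell$ points, and put $\tau=\nu'-\nu$. Then*

$$
\Big|\int e^{ik\cdot y}d\tau-\sum_{j=0}^{2\ell}\frac1{j!}\int(ik\cdot y)^jd\tau\Big|\le C\eta\,\|\tau\|_{(2\ell)},
$$

*where $C$ depends only on $k$, $\ell$ and $d$. Moreover, $\|\tau\|_{(2\ell)}=0$ implies $\tau=0$.*

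*Proof.* Let $a_1,\dots,a_\ell$ list the support of $\nu$, with repetitions if needed. Put $t_j=k\cdot a_j$ and $\Pi(t)=\prod_j(t-t_j)^2$.

The function $\varphi(t)=e^{it}-\sum_{j\le2\ell}(it)^j/j!$ and its first $2\ell$ derivatives are $O(\eta)$ on $|t|\le\|k\|\eta$. Newton interpolation at $t_1,t_1,\dots,t_\ell,t_\ell$ gives $\varphi=q+R$. Here $q$ is a polynomial of degree less than $2\ell$ with coefficients $O(\eta)$, and $|R|\le C\eta\Pi$ on that interval.

The integral of $q(k\cdot y)$ against $\tau$ is $O(\eta\|\tau\|_{(2\ell)})$. Both $R(k\cdot y)$ and $\Pi(k\cdot y)$ vanish on the support of $\nu$. Hence

$$
\Big|\int R(k\cdot y)d\tau\Big|\le C\eta\int\Pi(k\cdot y)d\nu'=C\eta\int\Pi(k\cdot y)d\tau\le C'\eta\|\tau\|_{(2\ell)}.
$$

If $\|\tau\|_{(2\ell)}=0$, then $\int\prod_j\|y-a_j\|^2d\nu'=0$, so $\nu'$ is supported on the $a_j$. Integrating interpolation polynomials of degree at most $\ell-1$ shows that the masses agree. ∎

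For $1\le r\le N-1$ and $y\in\mathbb T^r$, let

$$
M_r=c_{r+1}+\dots+c_N,\qquad \mu^{(r)}_y=M_r\delta_0+\sum_{j\le r}c_j\delta_{y_j}.
$$

This is a configuration in which the $N-r$ heaviest points coincide.

Let $\mathcal Q$ be the space of real polynomials in $d$ variables whose monomials have degree 2, 3 or 4. With $\rho_k$ evaluated at $\mu_y^{(r)}$, define a linear map on $(\mathbb R^d)^r\times\mathcal Q$ by

$$
\mathcal A_y(u,Q)_k=2\operatorname{Re}\Big[\overline{\rho_k}\Big\{Q(ik)+\sum_{j\le r}ic_j(k\cdot u_j)e^{ik\cdot y_j}\Big\}\Big],\qquad k\in K .
$$

**Lemma A.4.** *Under the hypotheses of Theorem 3.1(i), $\mathcal A_y$ is injective for almost every $y$.*

*Proof.* Put $z_j=e^{iy_j}$, $v_j=iu_j$ and $P(k)=Q(ik)$. Then

$$
\mathcal A_y(u,Q)_k=\rho_{-k}\Big\{P(k)+\sum_{j\le r}c_j(k\cdot v_j)z_j^k\Big\}+\rho_k\Big\{P(-k)-\sum_{j\le r}c_j(k\cdot v_j)z_j^{-k}\Big\}.
$$

It suffices to find one $z\in\mathbb G^r$ at which this is injective as a complex linear map of $(v,P)$.

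The lattice cube contained in $K$ omits the origin, so one coordinate has a constant strict sign on it. Hence $K_w$ contains the cube for some signed coordinate vector $w$. Send $z_r$ to infinity in the direction $w$, and divide row $k\in K_w$ by $c_rz_r^k$. The limit is

$$
M_r\,k\cdot v_r+P(-k)+\sum_{j<r}c_j\,k\cdot(v_r-v_j)\,z_j^{-k}. \tag{A.3}
$$

Let $E\subset\mathbb C^{K_w}$ consist of the restrictions of polynomials of degree at most four. Restriction is injective because $K_w$ contains the cube, so $\dim E=\binom{d+4}{4}$.

By Lemma A.1(a) and (A.1), for generic $z_1,\dots,z_{r-1}$, expression (A.3) vanishes on $K_w$ only if $v_j=v_r$ for all $j$ and $M_rk\cdot v_r+P(-k)$ is the zero polynomial. Since $P$ has no linear term, this forces $v=0$ and $P=0$. The limit map is therefore injective, and so is the original map far along the sequence. ∎

**Lemma A.5.** *Under the hypotheses of Theorem 3.1(i), for each $1\le r\le N-1$ there is a nonempty open set of $y\in\mathbb T^r$ for which $\mu_y^{(r)}$ is determined.*

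*Proof.* We use induction on $r$.

*The case $r=1$.* Let $\mu=M_1\delta_0+c_1\delta_a$ with $a\ne0$, and let $\mu'=\mu_{x'}$ have the same intensities. As $a\to0$,

$$
\sum_{i,j}c_ic_j\cos\{k\cdot(x_i'-x_j')\}\to(M_1+c_1)^2,\qquad k\in K .
$$

So each cosine tends to one. The cube in $K$ generates $\mathbb Z^d$, and hence all differences $x_i'-x_j'$ tend to zero, uniformly over the possible $x'$.

Let $\nu'=\sum_{i,j}c_ic_j\delta_{x_i'-x_j'}$ be the autocorrelation of $\mu'$. Let $\nu$ be that of $\mu$, which is supported on $\{0,\pm a\}$. Both lie in a ball of radius $\eta\to0$, which we identify with a ball in $\mathbb R^d$. Their Fourier transforms agree on $K$.

Apply Lemma A.3 with $\ell=3$ and $\tau=\nu'-\nu$. The polynomial

$$
k\mapsto\sum_{j\le6}\frac1{j!}\int(ik\cdot y)^jd\tau
$$

is bounded on $K$ by $C\eta\|\tau\|_{(6)}$. A polynomial of degree at most six is determined by its values on the cube, so its maximum modulus there is at least $c\|\tau\|_{(6)}$ for some $c>0$. For small $a$ this forces $\|\tau\|_{(6)}=0$, and thus $\nu'=\nu$.

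All differences in $\mu'$ now lie in $\{0,\pm a\}$. Three distinct atoms would produce a difference $\pm2a$, which is impossible for small $a$. So $\mu'$ has exactly two atoms, separated by $a$. Their masses have sum $M_1+c_1$ and product $M_1c_1$. Hence $\mu'$ is equivalent to $\mu$.

*From $r$ to $r+1$, where $r\le N-2$.* By the induction hypothesis and Lemma A.4, choose $y$ with distinct nonzero entries such that $\mu_y^{(r)}$ is determined and $\mathcal A_y$ is injective. We claim that $\mu^{(r+1)}_{(\tilde y,a)}$ is determined for all $(\tilde y,a)$ near $(y,0)$.

Suppose not. Then there is a sequence $(\tilde y,a)\to(y,0)$ such that each $\mu=\mu^{(r+1)}_{(\tilde y,a)}$ has an inequivalent competitor $\mu'=\mu_{x'}$ with the same intensities. We suppress the sequence index.

By compactness we may assume that $x'$ converges. Its limit has the same intensities as $\mu_y^{(r)}$, which is determined. After a fixed translation and reflection, the limiting measure is therefore $\mu_y^{(r)}$.

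In the limit, at least $r$ of the points of $x'$ occupy $y_1,\dots,y_r$, and their total weight is $c_1+\dots+c_r$. The weights are positive and ordered, so more than $r$ points would weigh more. Hence exactly one point, of weight $c_j$, tends to each $y_j$.

Thus $\mu$ and $\mu'$ each consist of one point of weight $c_j$ near each $y_j$ and a cluster of mass $M_r$ near $0$. Translate each measure by $o(1)$ so that its cluster has barycenter $0$. Call the clusters $\nu$ and $\nu'$, and note that $\nu$ has at most two atoms.

Let $u_j$ be the position of the point of $\mu'$ near $y_j$ minus that of $\mu$. Put

$$
\tau=\nu'-\nu,\qquad \epsilon=\|u\|+\|\tau\|_{(4)} .
$$

Since $\mu\ne\mu'$, Lemma A.3 gives $\epsilon>0$. The moments of $\tau$ of degrees zero and one vanish. So $Q(\xi)=\sum_{j=2}^4\int(\xi\cdot t)^jd\tau(t)/j!$ belongs to $\mathcal Q$ and has norm comparable to $\|\tau\|_{(4)}$. Lemma A.3 with $\ell=2$ yields

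$$
\rho_k(\mu')-\rho_k(\mu)=Q(ik)+\sum_{j\le r}ic_j(k\cdot u_j)e^{ik\cdot y_j}+o(\epsilon).
$$

Multiply by the conjugate of $\rho_k(\mu')+\rho_k(\mu)$ and take real parts. This gives

$$
0=F_k(\mu')-F_k(\mu)=\mathcal A_y(u,Q)_k+o(\epsilon),\qquad k\in K .
$$

Injectivity gives $\|\mathcal A_y(u,Q)\|\ge c\epsilon$ for a fixed $c>0$, a contradiction. ∎

### A.4 Proof of part (i)

Remove translations by setting $x_N=0$. The remaining space $\mathcal M=\mathbb T^{N-1}$ is compact and connected, of dimension $q=d(N-1)$. Let $\Sigma\subset\mathcal M$ be the closed set where $F$ is not an immersion. By Lemma A.2 and translation invariance, $\dim\Sigma\le q-2$.

Put $\Sigma^*=F^{-1}(F(\Sigma))$, a closed semialgebraic set. The fibers of $F$ on $\mathcal M\setminus\Sigma$ are discrete, so $\dim\Sigma^*\le q-2$. Hence $\mathcal M^\circ=\mathcal M\setminus\Sigma^*$ is open, connected and of full measure.

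For $x\in\mathcal M^\circ$, the fiber $F^{-1}(F(x))$ is compact and consists of immersion points, so it is finite. Let $n(x)$ be its cardinality. We show that $n$ is almost everywhere constant.

Fix $x\in\mathcal M^\circ$. Choose disjoint neighborhoods $U_1,\dots,U_{n(x)}$ of the points of its fiber on which $F$ is an analytic embedding. By compactness, there is a neighborhood $O$ of $F(x)$ with $F^{-1}(O)\subset\bigcup_iU_i$. After shrinking $O$, each $F(U_i)\cap O$ is the zero set of an analytic map $g_i$ on $O$.

For $x'$ in a small connected neighborhood of $x$, we then have

$$
n(x')=\#\{i:g_i(F(x'))=0\}.
$$

Each analytic map $g_i\circ F$ vanishes on that neighborhood either identically or only on a null set. So $n$ is almost everywhere constant near every point of $\mathcal M^\circ$. By connectedness, it is almost everywhere constant on $\mathcal M$.

Let $\Gamma$ be the finite group generated by reflection and by the permutations that preserve the weights. It acts analytically on $\mathcal M$, so its orbit size is also almost everywhere constant. Each fiber of $F$ is a union of orbits. If the points of $x$ are distinct, then $\mu_x$ is determined exactly when its fiber is a single orbit.

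By Lemma A.5 with $r=N-1$, this happens on a set of positive measure. The two constants are therefore equal, and $\mu_x$ is determined almost everywhere. ∎

### A.5 Proof of parts (ii) and (iii)

(ii) On an open subset of $\mathcal M$ of full measure, $F$ has constant rank at most $m<q$. In suitable local coordinates, it is a projection with fibers of positive dimension. The set on which $\Psi$ succeeds meets each fiber in finitely many points. By Fubini's theorem it is null.

(iii) Choose $w$ orthogonal to no element of $K$, so that $K_w$ contains one element of each pair $\pm k$. Since $N-1\ge m/d+b$, Lemma A.1(b) and (A.2) show that $\mathcal J_z$ has rank $m$ for some $z$. Thus $F$ is a submersion almost everywhere, and preimages of null sets are null. ∎

## Appendix B. Additional proofs of the main results

### B.1 Proof of Theorem 3.2

Counting lattice points gives $m_n/|D_n|\to d\lambda_c$. Since $D$ has nonempty interior, $K_n$ eventually contains a translate of $\{0,\dots,6\}^d$.

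The set $K_n$ lies in a cube of side $O(|D_n|^{1/d})$. For any hyperplane, there is a coordinate direction in which each line meets it at most once. Therefore $b(K_n)=O(|D_n|^{1-1/d})$.

After rescaling the $i$th coordinate by $2\pi/\Omega_i$, the vector $\mathbf I_n$ is a known multiple of $F$ with unit weights. By Assumption 3.2(i), given $N_X(D_n)=N$, the randomly ordered points have a density on $\mathbb T^N$.

(i) Let $\Psi_n(v)$ be a configuration with periodogram $v$ and with the smallest possible number of points, chosen by a semialgebraic section. If there is none, let it be empty.

Suppose that $N\ge2$ satisfies (3.1). The intensities of configurations with fewer than $N$ points form a semialgebraic set of dimension at most $d(N-2)$. By Lemma A.2, its preimage in $\mathbb T^N$ is null. So, almost surely, $\Psi_n$ selects exactly $N$ points, and Theorem 3.1(i) shows that it succeeds. For large $n$, it follows that

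$$
P(\Psi_n\text{ fails})\le P\{N_X(D_n)<2\}+P\Big\{dN_X(D_n)>m_n-2b(K_n)-\tbinom{d+4}{4}\Big\}. \tag{B.1}
$$

This tends to zero when $\lambda<\lambda_c$.

Take $Z_n$ to be the set of periodograms of all configurations with $dN<m_n$. It has dimension less than $m_n$, and it contains $\mathbf I_n$ with probability tending to one.

(ii) If $\lambda>\lambda_c$, then with probability tending to one, $N=N_X(D_n)$ satisfies the hypotheses of Theorem 3.1(ii) and (iii). Apply these conditionally on $N$. ∎

### B.2 Proof of Theorem 4.1

Put $\beta=(1-\gamma)/2$. Construct $X_n^*$ as follows.

1. Compute $\Psi_n(\mathbf I_n)$. In each coordinate, cut the circle in the largest gap between the projected points. This gives a pattern in $\mathbb R^d$.
2. Center its bounding box at the origin, and multiply the pattern by an independent uniform sign.
3. Subtract an independent uniform vector in $\beta D_n$, and keep the points in $\gamma D_n$.

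Fix $0<\delta<\min\{1,(s-1)/2\}$. Let $G_n$ be the event that $\Psi_n$ succeeds and that, for each $i$, every slab of $D_n$ of width $\delta A_i$ perpendicular to the $i$th axis contains a point.

The slab condition holds if, for each $i$, all slabs in a partition of $D_n$ into $\lceil2/\delta\rceil$ equal slabs are occupied. Chebyshev's inequality and (B.1) therefore give $\sup_{\mathcal P}P(G_n^c)\to0$.

On $G_n$, for large $n$, the largest gap in each coordinate is the one containing the unobserved interval of length $\Omega_i-A_i$. Step 2 then produces $\chi\{(X\cap D_n)-c\}$. Here $\chi$ is a uniform sign independent of $X$, and the center $c$ of the true bounding box satisfies $|c_i|\le\delta A_i$. Since $D_n$ is symmetric, on $G_n$ we can write

$$
X_n^*=\chi\big[\{(X\cap D_n)-c-U\}\cap\gamma D_n\big],
$$

where $U$ is uniform on $\beta D_n$ and independent of $(X,\chi)$.

Given $(X,\chi)$, the laws of $c+U$ and $U$ differ in total variation by at most $d\delta/\beta$. Also $U+\gamma D_n\subset D_n$. So the law of $X_n^*$ is within $P(G_n^c)+d\delta/\beta$ of that of $\chi\{(X-U)\cap\gamma D_n\}$.

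By stationarity and reflection invariance, the latter is the law of $X\cap\gamma D_n$. The construction does not depend on $\delta$, so letting $\delta\to0$ completes the proof. ∎

### B.3 Proof of Theorem 4.2

Expectations are under $P_{\theta_0}$, and $\|\cdot\|_2$ is the $L^2$ norm. We first approximate the score by an average of local statistics, using a superadditivity argument of Fekete's type. We then make that average invariant under equivalence.

*Local approximation.* Let $\sigma^*=\limsup_n\|S_n\|_2^2$ and fix $\eta>0$. Let $\pi_R$ be the projection onto the centered ball of radius $R$. By uniform integrability, choose $R$ such that $\|S_j-\pi_RS_j\|_2\le\eta$ for all $j$.

Take a large index $j$ with $\|S_j\|_2^2\ge\sigma^*-\eta^2$. Put $B=D_j$ and $f=\pi_RS_j-\mathbb E\pi_RS_j$. Then $f$ is a centered function of $X\cap B$, with $\|f\|\le2R$ and $\|f-S_j\|_2\le\eta$. By Assumption 4.1(i), we may choose a version with $f(-X)=f(X)$ identically.

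Let $g=|B|^\zeta$, where $1/(d+\varepsilon)<\zeta<1/d$. Consider the lattice $\mathbb L=\prod_i(A_i(j)+g)\mathbb Z$, with cell volume $V$. As $j\to\infty$, we have $|B|/V\to1$. By Assumption 4.1(iii),

$$
\delta_j:=\sum_{t\in\mathbb L\setminus\{0\}}\big|\mathbb E[f(X)\cdot f(X-t)]\big|\le CR^2|B|g^{-d-\varepsilon}\to0 .
$$

For an offset $u\in\mathbb R^d$, let

$$
T_{n,u}=\Big(\frac{|B|}{|D_n|}\Big)^{1/2}\sum_{t\in u+\mathbb L:\ B+t\subset D_n}f(X-t).
$$

The sum has $\{1+o(1)\}|D_n|/V$ terms as $n\to\infty$, uniformly in $u$. Since $\mathbb E[S(D_n)\mid X\cap(B+t)]=S(B+t)$, stationarity gives

$$
\mathbb E[T_{n,u}\cdot S_n]=\frac{|B|}{V}\mathbb E[f\cdot S_j]+o(1),\qquad \|T_{n,u}\|_2^2\le\frac{|B|}{V}\big(\|f\|_2^2+\delta_j\big)+o(1).
$$

Consequently,

$$
\limsup_n\sup_u\|S_n-T_{n,u}\|_2^2\le\sigma^*-\frac{|B|}{V}\big(\|S_j\|_2^2-\|f-S_j\|_2^2-\delta_j\big).
$$

Fix $j$ large enough that the right side is at most $4\eta^2$. Averaging over $u$ in one cell gives $\limsup_n\|S_n-T_n\|_2\le2\eta$, where

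$$
T_n=\frac{|B|^{1/2}}{V|D_n|^{1/2}}\int_{\{t:\,B+t\subset D_n\}}f(X-t)\,dt .
$$

The covariance function of $f(X-t)$ is integrable, so $\operatorname{var}(T_n)$ converges. Since $\eta$ is arbitrary, $\operatorname{var}(S_n)$ is a Cauchy sequence. Call its limit $\mathcal I$.

*Passage to the periodogram.* Let $X^{\rm per}$ be the periodic extension of $X\cap D_n$, and put

$$
T_n^\circ=\frac{|B|^{1/2}}{V|D_n|^{1/2}}\int_{D_n}f(X^{\rm per}-t)\,dt .
$$

This statistic takes the same value on equivalent patterns. The difference $T_n^\circ-T_n$ is the corresponding integral over a boundary layer of volume $o(|D_n|)$.

Each $f(X^{\rm per}-t)$ depends on $X$ in a set of volume $|B|$. For two positions $t,t'$, the distance between these sets is at least the toroidal distance between $t$ and $t'$ minus $\operatorname{diam}B$. By Assumption 4.1(iii), the absolute covariances have a bounded integral in $t'$, uniformly in $t$ and $n$. Hence $\operatorname{var}(T_n^\circ-T_n)\to0$.

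It follows that $U_n=T_n^\circ-\mathbb ET_n^\circ$ satisfies $\limsup_n\|S_n-U_n\|_2\le2\eta$. By Theorem 3.2(i), there is a function $V_n$ of $\mathbf I_n$ with $P(V_n=U_n)\to1$. Since $\pi_R$ is bounded and 1-Lipschitz,

$$
\|S_n-\widetilde S_n\|_2\le\|S_n-\pi_RV_n\|_2\le\|S_n-\pi_RS_n\|_2+\|S_n-U_n\|_2+o(1)\le3\eta+o(1).
$$

This proves the assertions about the scores and their variances.

*Likelihood ratios.* Under local asymptotic normality, the likelihood ratio $L_n$ at $\theta_0+|D_n|^{-1/2}h$ is uniformly integrable, and the singular part of that law has vanishing mass. By what we have just proved,

$$
L_n=\exp\big(h\cdot\widetilde S_n-h^\top\mathcal Ih/2\big)+o_p(1).
$$

The exponential is a function of $\mathbf I_n$. Truncating it and using uniform integrability gives $\mathbb E|L_n-\mathbb E[L_n\mid\mathbf I_n]|\to0$. The likelihood ratio of $\mathbf I_n$ differs from $\mathbb E[L_n\mid\mathbf I_n]$ in $L^1$ by at most the singular mass. It therefore has the same expansion. ∎

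### B.4 Proof of Theorem 5.1

For small $\kappa$ we have $\kappa\alpha<\lambda_c$, so Theorem 4.2 applies. We bound the information in weighted sums from above and $\mathcal I$ from below.

*Weighted sums.* Any such $U$ is a sum of a bounded function over the points and a bounded function over the pairs of points in $D_n$. For a cluster $\mathcal C$, let $u(\mathcal C)=\mathbb E[U(X\cup\mathcal C)-U(X)]$, where the expectation is over $X$. Let $\mathcal C_y$ be a random cluster with parent $y$.

The score $\Delta(D_n)$ is $\kappa^{-1}$ times the centered number of clusters meeting $D_n$. The Mecke formula and the first term of the Fock space expansion of the variance (Last and Penrose, 2017, Chapters 4 and 18) give

$$
\operatorname{cov}(U,S(D_n))=\int\mathbb Eu(\mathcal C_y)\,dy,\qquad \operatorname{var}U\ge\kappa\int\mathbb E[u(\mathcal C_y)^2]\,dy .
$$

The number $J_y$ of points of $\mathcal C_y$ in $D_n$ is Poisson, with mean $\alpha_y$ say. Given $J_y$, these points are independent and identically distributed. So $\mathbb E[u(\mathcal C_y)\mid J_y]$ is a polynomial in $J_y$ of degree at most two that vanishes at zero.

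For the Poisson($a$) law, the orthonormal polynomial of degree $j$ has squared value $a^j/j!$ at zero. Hence the projection of the constant $1$ onto the span of $J$ and $J^2$ has squared norm

$$
G(a)=1-(1+a+a^2/2)^{-1}.
$$

It follows that $\{\mathbb Eu(\mathcal C_y)\}^2\le G(\alpha_y)\mathbb E[u(\mathcal C_y)^2]$. By the Cauchy–Schwarz inequality,

$$
\frac{\operatorname{cov}(U,S_n)^2}{\operatorname{var}U}\le\frac1{\kappa|D_n|}\int G(\alpha_y)\,dy\longrightarrow\frac{G(\alpha)}{\kappa}. \tag{B.2}
$$

For the limit, we use that $\alpha_y$ is close to $\alpha$ deep inside $D_n$, that $\int\alpha_y\,dy=\alpha|D_n|$, and that $G(a)\le a$.

*The full information.* Tile $\mathbb R^d$ by cubes $B_z$, $z\in\mathbb Z^d$, of side $\ell$. Let

$$
v_z=\int P(\mathcal C_y\text{ meets both }B_0\text{ and }B_z)\,dy .
$$

A tile is empty with probability $e^{-\kappa v_0}$. The indicators that $B_0$ and $B_z$ are empty have covariance $e^{-2\kappa v_0}(e^{\kappa v_z}-1)\le\kappa v_ze^{-\kappa v_0}$. The Cramér–Rao inequality, applied to the number of empty tiles inside $D_n$, gives

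$$
\kappa\mathcal I\ge e^{-\kappa v_0}\frac{(\ell^{-d}v_0)^2}{\ell^{-d}\sum_zv_z}=e^{-\kappa v_0}\frac{(\mathbb EH_\ell)^2}{\mathbb E[H_\ell^2]}.
$$

Here $H_\ell$ is the number of tiles met by a cluster whose parent is uniform in $B_0$. It is at most the cluster size $J$, and it converges in probability to $1_{\{J>0\}}$ as $\ell\to\infty$. Letting first $\kappa\to0$ and then $\ell\to\infty$, we obtain

$$
\liminf_{\kappa\to0}\kappa\mathcal I\ge1-e^{-\alpha}>G(\alpha).
$$

Together with (B.2), this proves the strict inequality for small $\kappa$. It also shows that $\mathcal I>0$, so Theorem 4.2 gives $\operatorname{corr}(\widetilde S_n,S_n)\to1$. ∎
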